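# On the Price of Interpreting in One Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Prediction Games, a learner covers its input with chains of concepts and pays the surprisal of each edge it follows. An edge may extend the matched region to the right or to the left. The Stop-N-Go analysis of Madani (2026) keeps only left-to-right (L2R) edges, and suggests that nothing is lost. We ask how much the second direction can save, and determine the worst case exactly. If two-way chains interpret a corpus at $\rho$ bits per symbol, then L2R chains need at most $\min(3\rho,\,2\rho+1)$ bits per symbol, for any vocabulary of n-grams. This bound is best possible at every $\rho>0$, and the two-word corpus {'tap', 'pot'} already attains the factor 3. We then show that it is NP-hard to tell whether the second direction nearly halves the cost of a corpus or saves almost nothing. Consequently, up to a constant number of bits per symbol, the approximation threshold of the two-way unigram problem is exactly 2, and plain L2R bigram counting attains it.

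> "Begin at the beginning ... and go on till you come to the end: then stop." (Carroll, 1865)

## 1. Introduction

A perceiver need not read its input in order. It can recognize some part first, and work outward from there. **Prediction Games** allow for this: a concept has prediction edges in both directions, and the interpreter extends the matched region on the side that the chosen edge specifies (Madani, 2026, Sects. 2.2 and 2.5).

The formal **Stop-N-Go** problem of that paper, however, uses only L2R edges. Madani proves that reversing all chains at once preserves their cost. He then suggests that mixing the two directions cannot lower the cost (Sect. 3.2 and Appendix C.3.2 there). We will see that it can, which raises two questions:

1. (the size of the saving) By how much can two directions beat one? Two-way chains can generate non-regular languages, so it is not evident that there is any bound independent of the vocabulary.
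2. (finding the saving) Can an efficient learner with both directions guarantee more than one that only counts bigrams from left to right?

The answer to the first question is a factor of 3 below one bit per symbol, and a factor of 2 plus one bit per symbol above it. The answer to the second is no, up to a constant number of bits per symbol, unless P = NP.

The next section describes two-way interpretation informally. Sect. 3 formulates the problem and states the results, and Sect. 4 works through examples. We then discuss related work and conclude. The appendices contain the full proofs.

## 2. An Overview of Two-Way Interpretation

### 2.1 Concepts, Edges and Chains

A concept is an n-gram, and also a node in a network. An interpreter begins a chain by going from the *start* node to a concept, the **seed**, which it matches somewhere in the input. From the concept matched last, it either stops or follows an edge to another concept.

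An $\mathsf R$ edge matches the new concept just to the right of the region covered so far. An $\mathsf L$ edge matches it just to the left. A chain is **straight** if its edges all have one direction, and otherwise it **turns**. After a turn, the predictor and its predictand lie at opposite ends of the region.

As in Madani's formulation, there is one *start* node and one *stop* node, and all out edges of a node share one probability distribution. A choice of direction is therefore paid for like any other decision.

### 2.2 Why Should Direction Matter?

**Example 1.** Let the corpus be {'tap', 'pot'}, and use the chains

$$start\to\mathbf t\xrightarrow{\mathsf R}\mathbf a\xrightarrow{\mathsf R}\mathbf p\to stop,\qquad start\to\mathbf t\xrightarrow{\mathsf L}\mathbf o\xrightarrow{\mathsf L}\mathbf p\to stop.$$

The only uncertain decision is at **t**, so each word costs one bit. Now read each word as an L2R chain. There is a fair choice at *start*, another at **t**, and another at **p**, so each word costs three bits. Sect. 4 verifies that no L2R interpretation does better.

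## 3. A Two-Way Stop-N-Go Cost Minimization Problem

### 3.1 Problem Formulation

A **corpus** $\mathcal C$ is a non-empty finite bag of non-empty strings, or episodes, over an alphabet $\mathcal A$. Its total length is $N$. The **vocabulary** is a finite set $\mathcal V$ of concepts with $\mathcal A\subseteq\mathcal V\subset\mathcal A^+$. The **unigram** case is $\mathcal V=\mathcal A$. We assume exact matches, no overlaps, and horizontal edges only. Logarithms are in base 2, $H$ is entropy, and $h$ is the binary entropy function.

For all $u,v\in\mathcal V$ there are edges $start\to v$, $u\xrightarrow{\mathsf R}v$, $u\xrightarrow{\mathsf L}v$ and $u\to stop$. A **policy** $Q$ gives a distribution on the out edges of each node other than *stop*. A **chain** is a walk

$$start\to u_0\xrightarrow{d_1}u_1\xrightarrow{d_2}\cdots\xrightarrow{d_k}u_k\to stop,\qquad k\ge0.$$

Its **layout** is the sequence of concepts obtained by writing $u_0$ and then attaching each $u_i$ at the end named by $d_i$. The chain spells the concatenation of its layout. It is **L2R** if every $d_i$ is $\mathsf R$, and we then omit the direction marks.

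An **interpretation** cuts each episode into substrings and gives a chain spelling each substring. For the resulting bag $W$ of chains, $cost_Q(W)$ is the sum of $-\log Q(e)$ over all uses of edges $e$. Let

$$\Phi(W)=\min_Q cost_Q(W).$$

**Definition 1.** *The **two-way cost** $c_2$ of a corpus is the minimum of $\Phi(W)$ over its interpretations. The **one-way cost** $c_1$ is the minimum over interpretations with only L2R chains. For unigrams, the **plain-conditionals cost** $c_{pc}$ is $\Phi(W)$ when each episode is a single L2R chain.*

Thus $c_2\le c_1$. For unigrams, $c_1$ is Madani's Stop-N-Go optimum, and $c_{pc}$ is obtained by counting bigrams. The next lemma limits what an L2R interpreter can gain by stopping and restarting.

**Lemma 1.** *In the unigram case:*

1. *Suppose the corpus is one episode. Let $(X,Y)$ be the symbol at a uniformly random position and its right neighbor, reading the episode cyclically. Then $c_1\ge N\,H(Y\mid X)$.*
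2. *For every corpus, $c_{pc}\le c_1+N\,h(|\mathcal C|/N)\le c_1+N$.*

### 3.2 What the Second Direction Can Save

**Theorem 1.** *For every corpus and every vocabulary,*

$$c_1\le\min(3c_2,\ 2c_2+N).$$

*Moreover, this bound is met by taking an optimal two-way interpretation, reading each of its layouts as an L2R chain, and re-estimating the policy.*

The conversion keeps all the matched concepts and all the splits. Its cost has three parts: one for the material left of the seeds, one for the material right of the seeds, and one for making a single node serve on both sides. Each part is at most $c_2$. The third is also at most one bit per matched concept.

All three parts can be as large as allowed at the same time:

**Theorem 2.** *For every $\rho>0$, there is a sequence of single-episode unigram corpora with*

$$c_2/N\to\rho\qquad\text{and}\qquad c_1/N\to\min(3\rho,\ 2\rho+1).$$

Lemma 1 and Theorems 1 and 2 are proved in Appendix B.

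### 3.3 Finding the Saving

For a fixed policy, a cheapest two-way interpretation can be found by dynamic programming over intervals. The difficulty is in choosing the policy.

**Theorem 3.** *Fix $\epsilon\in(0,1/4)$ and any sufficiently large integer $K$. There is a polynomial-time map from 3SAT formulas to unigram corpora such that:*

1. *For every formula, $(1-\epsilon)N\log K\le c_1\le(1+\epsilon)N\log K$.*
2. *If the formula is satisfiable, then $c_2\le(\tfrac12+\epsilon)N\log K$.*
3. *If the formula is unsatisfiable, then $c_2\ge(1-\epsilon)N\log K$.*

In the construction (Appendix C), each episode can be folded onto itself in many ways. A fold pairs up the symbols, and a turning chain can use one member of a pair to predict the other. This is cheap only if the folds chosen in different episodes agree on which symbols are partners. We encode a Label Cover instance in these agreements.

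**Corollary 1.** *For unigrams, $c_{pc}\le2c_2+2N$. For any constants $1\le\alpha<2$ and $b\ge0$, it is NP-hard to find an interpretation $W$ with $\Phi(W)\le\alpha c_2+bN$.*

*Proof.* The first claim combines Lemma 1 and Theorem 1. For the second, choose $\epsilon$ with $\alpha(\frac12+\epsilon)\le1-3\epsilon$, and choose $K$ large enough that also $b\le\epsilon\log K$. Such a $W$ then costs at most $(1-2\epsilon)N\log K$ for a satisfiable formula. It costs at least $(1-\epsilon)N\log K$ for an unsatisfiable one. The cost can be evaluated from the edge counts, by Eq. 1 in Appendix B. $\square$

### 3.4 Summary and Discussion

- Edge direction adds power, but never more than a factor of 3, even with n-gram concepts.
- The worst case is $\min(3\rho,2\rho+1)$ at every two-way rate $\rho$.
- Allowing a constant number of extra bits per symbol, plain conditionals have the best approximation factor possible in polynomial time, unless P = NP.

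These are worst-case statements, and the alphabets in Theorems 2 and 3 grow with the corpus. We leave open the corresponding questions for a fixed small alphabet, and for vertical edges or overlaps. When no additive error is allowed, Corollary 1 rules out factors below 2 but does not identify the best factor.

## 4. Examples

### 4.1 The Factor 3 Is Attained Exactly

**Example 2.** Let the only episode be $(\mathbf{taptappotpot})^n$. The chains of Example 1 split it into its $4n$ words, so $c_2\le4n$.

Read cyclically, each period has four occurrences of **t**, followed by **a**, **a**, **p**, **t**. It also has four of **p**, followed by **t**, **p**, **o**, **o**. Both distributions have entropy $3/2$, so Lemma 1 gives $c_1\ge12n$. By Theorem 1, $c_2=4n$ and $c_1=12n$.

An L2R interpretation of {'tap', 'pot'} yields one of 'taptappotpot' at twice the cost. The two-word corpus therefore has $c_2=2$ and $c_1=6$. Neither example uses a turn.

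### 4.2 The Role of the Start and Stop Nodes

Madani (2026) does not formalize the mixed-direction model, and there is a variant in which his claim holds. Suppose that all chains are straight, and that *start* and *stop* edges come in two copies, one for each direction of chain. Then mixing directions gains nothing (Appendix B.5). If chains may turn, however, marking these edges does not reduce the factor 3.

**Example 3.** The episode $\mathbf a^{n}\,\mathbf c\,\mathbf a\,\mathbf b^{n+1}$ is spelled by

$$start\to\mathbf c\xrightarrow{\mathsf R}\mathbf a\xrightarrow{\mathsf R}\mathbf b\xrightarrow{\mathsf L}\mathbf a\xrightarrow{\mathsf R}\mathbf b\xrightarrow{\mathsf L}\cdots\xrightarrow{\mathsf R}\mathbf b\to stop.$$

The only uncertainty is when to stop, so $c_2\le\log(n+1)+\log e$. There is a single chain, so marks on its first and last edges would cost nothing.

In the cyclic episode, each of 'ac', 'ab' and 'ba' occurs once, with conditional probability $1/(n+1)$. Hence $c_1\ge3\log(n+1)$, and $c_1/c_2\to3$.

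## 5. Related Work

The closest work is Madani (2026), from which we take the cost model and the reversal lemma (Lemma 7 there). The equality of forward and backward entropy goes back to Shannon (1951). We use the count behind the reversal lemma a second time, to bound the cost of sharing a node between the two sides.

Generation order has been studied empirically for neural models (Ford et al., 2018), including middle-out decoding (Mehri & Sigal, 2018) and insertion (Stern et al., 2019). Recent theory gives separations. Arnon et al. (2026) show, assuming one-way functions, that efficient insertion samplers are stronger than efficient samplers with a fixed order. Yang et al. (2026) prove a positive gap between a suitable fixed order and random orders, under a softmax bottleneck. Those models condition on all earlier output, and the results are incomparable with ours. For models that condition on one concept, we know of no earlier sharp bound on what a two-ended order can save.

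A two-way chain can be viewed as a derivation in a linear grammar whose nonterminals are concepts, or as a path-shaped projective dependency tree (cf. Eisner, 1996). Separating the left and right sides of a recursion is a standard step in regular approximation (Mohri & Nederhof, 2001). There are also methods for computing the n-gram statistics of a probabilistic grammar (Stolcke & Segal, 1994), and its cross-entropy with a given automaton (Nederhof & Satta, 2004). Theorem 1 bounds the loss on each individual corpus, with no extra states allowed. That restriction is the source of the third part of the cost.

Our Lemma 3 uses the classical construction of a Markov chain watched only at certain times (Kemeny et al., 1976). In Theorem 2, each side retains the entropy of the whole process, as in Abramov's (1959) formula for induced transformations.

Minimizing over policies and interpretations together is Viterbi training. Cohen and Smith (2010) prove it NP-hard for context-free grammars, with the grammar part of the input. Tsai et al. (2017) observe that finding the best unrestricted order for a given Markov model is NP-hard. In Theorem 3 the corpus is the only input, and ordering is easy once the model is fixed. The decoding of short lists into a random labeling in Appendix C.3 is standard in Label Cover reductions (*e.g.* Feige, 1998).

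## 6. Summary

We asked what an interpreter gives up by reading in one direction. It can lose a factor of 3, even on two words, and it never loses more. At high rates the worst-case factor falls to 2, and there no efficient learner can guarantee a better factor unless P = NP. This supports the use of L2R chains in Prediction Games, although direction does matter. How much the second direction saves on natural text remains an empirical question.

## Appendix A. Terminology and Notation

| Term | Meaning |
|---|---|
| $N$ | total number of symbols in the corpus |
| seed | the first concept of a chain |
| layout | the concepts of a chain, in their order in the episode |
| $\Phi(W)$ | cost of the bag $W$ of chains under its best policy |
| $c_2$, $c_1$, $c_{pc}$ | two-way, one-way and plain-conditionals costs |
| $n(e)$, $n(u)$ | uses of edge $e$, and visits to node $u$, in a bag |
| $[k]$ | the set $\{1,\dots,k\}$ |

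Table 1: Notation used in the statements and proofs.

## Appendix B. More on the Price of One Direction

### B.1 Counting by Incoming Edges

Let $f(t)=t\log t$, with $f(0)=0$. By Gibbs' inequality (Cover & Thomas, 1991), relative frequencies give an optimal policy for a bag $W$. Hence

$$\Phi(W)=f(|W|)+\sum_{u\in\mathcal V}f(n(u))-\sum_e f(n(e)).\tag{1}$$

Let $\lambda_u$ be the fraction of the visits to $u$ that arrive by an $\mathsf L$ edge, with $\lambda_u=0$ if there are no visits. Define

$$S(W)=\sum_{u\in\mathcal V}n(u)\,h(\lambda_u).$$

**Lemma 2.**

1. *(Madani, 2026) In a bag of L2R chains, reversing the order of the concepts in every chain leaves $\Phi$ unchanged.*
2. *For every bag $W$ of chains, $S(W)\le\Phi(W)$.*

*Proof.* Reversal keeps the node counts and permutes the edge counts. Part 1 follows from Eq. 1.

For part 2, group the edges in Eq. 1 by the node they enter. Since $n(stop)=|W|$,

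$$\Phi(W)=\sum_{u\in\mathcal V\cup\{stop\}}\Big(f(n(u))-\sum_{e\text{ into }u}f(n(e))\Big).$$

The term for $u$ is $n(u)$ times the entropy of the edge by which a random visit arrives. In particular, the term for *stop* is non-negative. Whether a visit arrives by an $\mathsf L$ edge is a function of that edge. So the term for a concept $u$ is at least $n(u)h(\lambda_u)$. $\square$

### B.2 Each Side Costs No More Than the Whole

Write the layout of a chain as $l_i\cdots l_1\,u_0\,r_1\cdots r_j$, where $u_0$ is the seed. Its **right arm** is the L2R chain through $u_0,r_1,\dots,r_j$. Its **left arm** is the L2R chain through $u_0,l_1,\dots,l_i$. Let $W_{\mathsf R}$ and $W_{\mathsf L}$ be the bags of right and left arms of $W$.

**Lemma 3.** *$\Phi(W_{\mathsf R})\le\Phi(W)$ and $\Phi(W_{\mathsf L})\le\Phi(W)$.*

*Proof.* Let $Q$ be optimal for $W$, and consider the random walk that follows $Q$ from a concept $u$. Let $Q'(u\to v)$ be the probability that it takes zero or more $\mathsf L$ edges and then an $\mathsf R$ edge into $v$. Let $Q'(u\to stop)$ be the probability that it takes zero or more $\mathsf L$ edges and then stops. These events are disjoint. Add any missing mass to the stop edge, and keep the start probabilities of $Q$. This defines a policy $Q'$.

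Cut a chain of $W$ after its start edge and after each $\mathsf R$ edge. The pieces correspond to the edges of its right arm. Each piece is one of the walks counted in the $Q'$-probability of the corresponding edge. Thus $cost_{Q'}(W_{\mathsf R})\le cost_Q(W)$. Exchanging $\mathsf L$ and $\mathsf R$ gives the other inequality. $\square$

### B.3 Joining the Two Sides

*Proof of Theorem 1.* Let $W$ be an optimal two-way interpretation, and let $W'$ consist of the L2R chains with the same layouts. Then $W'$ interprets the same corpus.

Let $Q_{\mathsf R}$ be optimal for the right arms. Let $Q_{\mathsf L}$ be optimal for the *reversed* left arms $l_i,\dots,l_1,u_0$. By Lemmas 2 and 3, each of these bags costs at most $\Phi(W)$ under its policy. Define

$$Q(start\to *)=Q_{\mathsf L}(start\to *),\qquad Q(u\to *)=\lambda_uQ_{\mathsf L}(u\to *)+(1-\lambda_u)Q_{\mathsf R}(u\to *).$$

Consider the edges of a chain of $W'$.

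- Its start edge is the start edge of the reversed left arm, and has the same cost.
- An edge leaving a concept $u$ left of the seed is an edge of the reversed left arm. It costs at most $-\log\lambda_u$ more under $Q$ than under $Q_{\mathsf L}$.
- An edge leaving a concept $u$ at or right of the seed is an edge of the right arm. It costs at most $-\log(1-\lambda_u)$ more under $Q$ than under $Q_{\mathsf R}$.

No edge occurrence of an arm is charged twice, and the uncharged ones have non-negative cost. Exactly $\lambda_un(u)$ occurrences of $u$ lie left of their seeds, so the extra costs sum to $S(W)$. Therefore

$$\Phi(W')\le2\Phi(W)+S(W).$$

Finally, $S(W)\le\Phi(W)=c_2$ by Lemma 2, and $S(W)\le\sum_{u\in\mathcal V}n(u)\le N$. $\square$

### B.4 The Bound Is Tight at Every Rate

*Proof of Lemma 1.* Take an optimal L2R interpretation, and an optimal policy $Q$ for it with no mass on $\mathsf L$ edges. The matrix

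$$T(u,v)=Q(u\to v)+Q(u\to stop)\,Q(start\to v)$$

is stochastic. Between adjacent symbols, the interpreter either continues or restarts. So the product of the edge probabilities on an episode $s_1\cdots s_n$ is at most

$$Q(start\to s_1)\ \prod_{i<n}T(s_i,s_{i+1})\ \ Q(s_n\to stop).\tag{2}$$

For part 1, the first and last factors have product at most $T(s_n,s_1)$. Thus $c_1\ge N\,\mathbb E[-\log T(X,Y)]\ge N\,H(Y\mid X)$.

For part 2, put $p=|\mathcal C|/N$. Keep the start probabilities, give every stop edge probability $p$, and give $u\to v$ probability $(1-p)T(u,v)$. By Eq. 2, reading each episode as one chain under this policy costs at most

$$c_1-|\mathcal C|\log p-(N-|\mathcal C|)\log(1-p)=c_1+N\,h(p).\qquad\square$$

*Proof of Theorem 2.* Choose a distribution $\mu$ of entropy $\rho$ on a finite set $\Omega$. Choose it together with a map $d:\Omega\to\{\mathsf L,\mathsf R\}$ whose value has entropy $\min(\rho,1)$. For $\rho\le1$, a biased coin will do. For $\rho>1$, use a fair coin and an independent variable of entropy $\rho-1$. Let $p_{\mathsf L},p_{\mathsf R}>0$ be the probabilities of the two directions.

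**The episode.** Let $(\xi_i)_{i\in\mathbb Z}$ be independent with law $\mu$. Fix $k$, take $\mathcal A=\Omega^k$, and put $u_i=(\xi_{i+1},\dots,\xi_{i+k})$. Begin with the seed $u_1$. For $i=2,\dots,N$, attach $u_i$ on side $d(\xi_i)$.

**The two-way cost.** Use uniform start probabilities. At $(\omega_1,\dots,\omega_k)$, stop with probability $1/N$. Otherwise draw $\omega\sim\mu$ and follow the edge of direction $d(\omega_1)$ to $(\omega_2,\dots,\omega_k,\omega)$. Under this policy, the chain that built the episode costs $\sum_{i=2}^N-\log\mu(\xi_{i+k})+O(\log N)$. So $\limsup_N c_2/N\le\rho$ almost surely.

**The one-way cost.** Define a non-zero integer $J$ as follows.

- If $d(\xi_0)=\mathsf R$, then $J$ is the least $j>0$ with $d(\xi_j)=\mathsf R$.
- If $d(\xi_0)=\mathsf L$, then $J$ is the greatest $j<0$ with $d(\xi_j)=\mathsf L$.

Put $X=u_0$ and $Y=u_J$. The same rule, shifted by $i$, gives the right neighbor of $u_i$ in the episode, for all but at most three indices $i$. By the ergodic theorem, the empirical distribution of adjacent pairs converges almost surely to the law of $(X,Y)$. Lemma 1 then gives $\liminf_N c_1/N\ge H(Y\mid X)$. We claim that

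$$\liminf_{k\to\infty}H(Y\mid X)\ge2\rho+\min(\rho,1).\tag{3}$$

Fix $t$, and let $k\ge t$. Let $Z$ record $J$ and the entries of $Y$ that lie outside the window of $X$:

$$Z=\begin{cases}(J;\ \xi_{k+1},\dots,\xi_{k+J})&\text{if }0<J\le t,\\ (J;\ \xi_{J+1},\dots,\xi_0)&\text{if }-t\le J<0,\\ \bot&\text{if }|J|>t.\end{cases}$$

The range of $Z$ is finite and does not depend on $k$.

From $X$ and $Y$, guess $J$ to be a shift of least absolute value under which the two words agree on their overlap. The true shift passes this test. A wrong shift passes for all $k$ only if $\xi_1,\xi_2,\dots$ is eventually periodic, which has probability zero. Only finitely many wrong shifts have absolute value at most $|J|$. So the guess is correct with probability tending to 1 as $k\to\infty$, and a correct guess determines $Z$. By Fano's inequality, $H(Z\mid X,Y)\to0$. Hence

$$H(Y\mid X)\ge H(Z\mid X)-o(1).$$

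When $|J|\le t$, the conditional probability of the observed value of $Z$, given $X$, is

$$p_{\mathsf R}\prod_{i=k+1}^{k+J}\mu(\xi_i)\quad\text{if }J>0,\qquad\qquad p_{\mathsf L}\prod_{i=J+1}^{0}\mu(\xi_i)\quad\text{if }J<0.$$

In the first case, $p_{\mathsf R}$ accounts for $d(\xi_0)=\mathsf R$, after which $X$ determines $J$. In the second, $p_{\mathsf L}$ accounts for $d(\xi_J)=\mathsf L$.

Take negative logarithms and integrate over the event $|J|\le t$. This gives a lower bound on $H(Z\mid X)$ that does not depend on $k\ge t$. As $t\to\infty$, the bound increases to the sum of three terms.

- The factors $p_{\mathsf R}$ and $p_{\mathsf L}$ contribute $h(p_{\mathsf L})=\min(\rho,1)$.
- The first product contributes $\rho\,\mathbb E[J\,1_{J>0}]=\rho\cdot p_{\mathsf R}\cdot(1/p_{\mathsf R})=\rho$.
- For the second product, split $\rho=\rho_{\mathsf L}+\rho_{\mathsf R}$, where $\rho_{\mathsf L}$ is the sum of $-\mu(\omega)\log\mu(\omega)$ over $d(\omega)=\mathsf L$. Index $0$ contributes $\rho_{\mathsf L}$. Index $-s$, for $s\ge1$, contributes $p_{\mathsf L}p_{\mathsf R}^{s-1}\rho_{\mathsf R}$. The total is $\rho$.

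This proves Eq. 3.

Taking $k$ large and then $N$ large gives episodes with $c_2/N\le\rho+o(1)$ and $c_1/N\ge\min(3\rho,2\rho+1)-o(1)$. The function $\min(3\rho,2\rho+1)$ is continuous and strictly increasing, so Theorem 1 forces both limits in the statement. $\square$

### B.5 A Variant in Which Direction Adds No Power

Consider the variant of Sect. 4.2, with straight chains and marked start and stop edges. Split an interpretation $W$ into its rightward chains $W_1$ and its leftward chains $W_2$. Let $\nu_u$ be the fraction of the visits to node $u$ that are made by $W_2$. The two bags use disjoint edges, so Eq. 1 gives

$$\Phi(W)=\Phi(W_1)+\Phi(W_2)+\sum_{u\in\mathcal V\cup\{start\}}n(u)\,h(\nu_u).$$

By Lemma 2, reading the layouts of $W_2$ from left to right also costs $\Phi(W_2)$. Mix the optimal policies of the two L2R bags at each node $u$, with weights $1-\nu_u$ and $\nu_u$. As in Appendix B.3, this adds at most the last sum. The resulting L2R interpretation costs at most $\Phi(W)$.

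## Appendix C. More on the Complexity of Two-Way Stop-N-Go

A **Label Cover** instance has a bipartite graph with sides $G$ and $G'$, in which every $g\in G$ has the same degree $D\ge1$. It also has a label set $[q]$, and a map $\pi_{gv}:[q]\to[q]$ for each adjacent pair $g\in G$, $v\in G'$. A labeling $\ell$ of the vertices satisfies that pair if $\pi_{gv}(\ell(g))=\ell(v)$. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem** (Arora & Safra, 1998; Arora et al., 1998; Raz, 1998). *For every $\delta>0$, there are a constant $q$ and a polynomial-time map from 3SAT formulas to Label Cover instances with label set $[q]$, with the following property. If the formula is satisfiable, some labeling satisfies all adjacent pairs. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.*

### C.1 A Corpus That Can Be Folded in Many Ways

**Parameters.** Put $\eta=\epsilon/24$. Assume $K$ is so large that $11/\eta\le(\epsilon/2)\log K$. Set

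$$\Lambda=2^{-11/\eta}K,\qquad\delta=\eta/K^2.$$

Take the Label Cover instance for this $\delta$, and put

$$B=\lceil2^q/\eta^2\rceil,\qquad P=(2B)^q.$$

All of these numbers are constants.

A **color** is a pair $(v,y)\in G'\times\mathbb F_2^q$. A symbol of $\mathcal A$ is a color together with a **digit** in $[K]$. Let $M$ be the least integer with

$$M\ge1/\eta,\qquad2^M\ge2P/\eta,\qquad2^M\ge8|\mathcal A|+4.$$

Thus $M$ is logarithmic in the size of the instance.

**Blocks and folds.** An episode consists of $P$ **blocks** of $M$ symbols each. The blocks are indexed by addresses $x\in\{\pm1,\dots,\pm B\}^q$, in lexicographic order. The **orbit** of $x$ is $|x|=(|x_1|,\dots,|x_q|)$.

For $r\in[q]$, the **fold** $\phi_r$ negates coordinates $r,\dots,q$ of an address. It reverses each maximal run of addresses that share their first $r-1$ coordinates.

Define $z(x)\in\mathbb F_2^q$ by requiring that the sign of $x_j$ be $(-1)^{z_1(x)+\dots+z_j(x)}$ for every $j$. Then $z(\phi_rx)=z(x)+\mathbf e_r$, where $\mathbf e_r$ is the $r$th unit vector.

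**A random episode.** Pick $g\in G$ uniformly. Independently for each orbit $a\in[B]^q$, make three independent uniform choices:

- a neighbor $v_a$ of $g$;
- a vector $y_a\in\mathbb F_2^q$;
- a word $\beta_a\in[K]^M$.

All symbols in a block $x$ with $|x|=a$ get the color

$$\Big(v_a,\ \ y_a+\sum_{r\in[q]}z_r(x)\,\mathbf e_{\pi_{gv_a}(r)}\Big).$$

Their digits spell $\beta_a$ if $x_q>0$, and the reverse of $\beta_a$ if $x_q<0$. Every fold negates $x_q$, so the episode has the following property.

> **Fold property.** If block $x$ has color $(v,y)$, then block $\phi_rx$ has color $(v,\,y+\mathbf e_{\pi_{gv}(r)})$, and has the same digits in reverse order.

**The corpus.** Include one episode for each outcome of these choices. There are $|G|\,(D\,2^qK^M)^{B^q}$ outcomes, all equally likely. This number is polynomial, so the reduction is deterministic and runs in polynomial time. Every episode has length $PM$, and an average over the corpus is an expectation over a random episode.

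### C.2 Upper Bounds on the Costs

**Lemma 4.** *Always $c_1\le N(\log K+3)$. If some labeling satisfies all adjacent pairs, then $c_2\le N(\log K+5)/2$.*

*Proof.* Both policies below have uniform start probabilities.

For $c_1$, let each symbol spread mass $1/2$ uniformly over its $\mathsf R$ edges to the $K$ symbols of its own color. Spread the other half uniformly over all its $\mathsf R$ edges and its stop edge. Read each block as one chain. Its start and stop edges cost at most $M$ each, and its other edges cost at most $1+\log K$ each. This gives the first bound.

For $c_2$, let $\ell$ satisfy all adjacent pairs. Call the colors $(v,y)$ and $(v,y+\mathbf e_{\ell(v)})$ **partners**. Each symbol distributes its mass as follows:

- $1/2$ on the $\mathsf R$ edge to the symbol with the partner color and the same digit;
- $1/4$ uniformly over the $\mathsf L$ edges to the $K$ symbols of the partner color;
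- $1/4$ uniformly over all its $2|\mathcal A|+1$ out edges.

Every edge then costs at most $M$.

In an episode made from $g$, put $r=\ell(g)$. Cut the episode into the maximal runs of blocks that share their first $r-1$ coordinates. By the fold property, each run has the form $s_t\cdots s_1s_1'\cdots s_t'$. Here $M$ divides $t$, and $s_i,s_i'$ have partner colors and equal digits. Use the chain

$$start\to s_1\xrightarrow{\mathsf R}s_1'\xrightarrow{\mathsf L}s_2\xrightarrow{\mathsf R}s_2'\xrightarrow{\mathsf L}\cdots\xrightarrow{\mathsf R}s_t'\to stop.$$

Each $\mathsf R$ edge costs at most 1. The edge from $s_i'$ to $s_{i+1}$ costs at most $2+\log K$, unless $M$ divides $i$. These exceptions, together with the start and stop edges, number $t/M+1\le2t/M$. So the chain covers $2t$ symbols at cost at most $t(\log K+5)$. $\square$

### C.3 Lower Bounds on the Costs

Fix any policy $Q$ and any interpretation of the corpus. Call an edge **cheap** if $Q(e)\ge1/\Lambda$. At most $\Lambda$ cheap edges leave each node. Each position of an episode is entered by exactly one edge, and we will show that few of these edges are cheap.

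For each use of an edge between concepts, draw an **arc** from the position of its tail to the position of its head. The arcs form a directed forest: there are no cycles, and each position has at most one incoming arc.

The arcs are also **non-crossing**: no two have endpoint sets $\{i,j\}$ and $\{i',j'\}$ with $i<i'<j<j'$. Indeed, different chains occupy disjoint intervals. Within a chain, an arc joins either adjacent positions or the two ends of the region covered so far, and these regions are nested.

We need two standard facts.

**(F1)** Divide an episode into $t$ intervals. Then fewer than $2t$ unordered pairs of distinct intervals are joined by an arc. The reason is that the joined pairs form a non-crossing, and hence outerplanar, simple graph on $t$ vertices.

**(F2)** There are at most $32^t$ non-crossing directed forests on $t$ ordered points. To see this, record the number of left neighbors and of right neighbors of each point. These two sequences determine the undirected graph, by matching parentheses. Each has sum below $t$, and so has at most $\binom{2t}{t}\le4^t$ possible values. There are at most $2^t$ orientations.

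The next three lemmas hold for every Label Cover instance. All counts refer to one random episode.

**Lemma 5.** *The expected number of positions entered by a cheap start edge is at most $\eta PM$.*

*Proof.* At most $\Lambda$ symbols have a cheap start edge. Given the color at a position, its digit is uniform. So the position holds such a symbol with probability at most $\Lambda/K\le\eta$. $\square$

**Lemma 6.** *The expected number of cheap arcs that lie inside a block, or join blocks of different orbits, is at most $4\eta PM$.*

*Proof.* Condition on $g$ and on all the colors. A **window** is a single block, or a pair of blocks from different orbits. A window has at most $2M$ digits, and they are independent and uniform.

Call a window **lucky** if its positions support a non-crossing directed forest with at least $\eta M$ arcs, such that for every arc there is a cheap edge from its tail symbol to its head symbol.

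Fix a forest with at least $\eta M$ arcs, and reveal the digits with tails before heads. Once the tail of an arc is known, at most $\Lambda$ digits at its head meet the condition. So the forest meets it with probability at most $(\Lambda/K)^{\eta M}=2^{-11M}$. By (F2), a window is lucky with probability at most $32^{2M}2^{-11M}=2^{-M}$.

There are at most $P^2$ windows, each containing at most $2M$ arcs. The lucky ones therefore contribute at most $P^2\,2^{-M}\,2M\le\eta PM$ arcs in expectation.

By (F1), the arcs being counted lie in at most $3P$ windows, namely the single blocks and the joined pairs. An unlucky window contains fewer than $\eta M$ cheap arcs. The unlucky ones therefore contribute at most $3\eta PM$. $\square$

**Lemma 7.** *At most $2\eta PM$ arcs join distinct blocks that have the same orbit and are not exchanged by a fold.*

*Proof.* Write the two addresses as $\sigma a<\sigma'a$, where $a$ is the orbit and $\sigma,\sigma'$ are sign vectors. Fix $\sigma$ and $\sigma'$, and let $i$ be the first coordinate where they differ. Since no fold exchanges them, there is some $j>i$ with $\sigma_j=\sigma_j'$.

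Suppose that two orbits $a$ and $b$ differ only in coordinate $j$, and name them so that $\sigma a<\sigma b$. Then

$$\sigma a<\sigma b<\sigma'a<\sigma'b.$$

The middle inequality is decided at coordinate $i$, and the last one follows from $\sigma_j=\sigma_j'$. Since arcs do not cross, the pairs $\{\sigma a,\sigma'a\}$ and $\{\sigma b,\sigma'b\}$ cannot both be joined.

Thus at most $B^{q-1}$ pairs with these sign vectors are joined. Over all sign vectors, there are at most $4^qB^{q-1}=(2^q/B)P\le\eta P$ joined pairs. Each carries at most $2M$ arcs. $\square$

It remains to count the arcs that follow a fold.

**Lemma 8.** *Suppose that no labeling satisfies more than a fraction $\delta$ of the adjacent pairs. Then the expected number of cheap arcs that join blocks exchanged by a fold is at most $5\eta PM$.*

*Proof.* For a color $(v,y)$, let $\mathrm{List}(v,y)$ be the set of labels $k$ such that some cheap edge goes from a symbol of color $(v,y)$ to a symbol of color $(v,y+\mathbf e_k)$. This set has size at most $K\Lambda\le K^2$.

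In an episode made from $g$, say that a block of color $(v,y)$ **accepts** $r$ if $\pi_{gv}(r)\in\mathrm{List}(v,y)$. By the fold property, a cheap arc from block $x$ to block $\phi_rx$ requires that $x$ accept $r$.

Given $g$, the color of any block is a uniform neighbor of $g$ with an independent uniform vector. Let $p_{g,r}$ be the probability that such a block accepts $r$, and let $p_g=\max_rp_{g,r}$.

Label each $g$ by a maximizing $r$. Label each $v\in G'$ by drawing a uniform $y$ and then a uniform member of $\mathrm{List}(v,y)$, or any label if the list is empty. In expectation, this labeling satisfies at least a fraction $\mathbb E[p_g]/K^2$ of the adjacent pairs. Therefore

$$\mathbb E[p_g]\le\delta K^2=\eta.\tag{4}$$

The interpreter may choose its folds after seeing the episode, and may use different folds in different places. To handle this, divide the episode into $P/B$ **rows**. A row consists of the $B$ consecutive blocks that share $x_1,\dots,x_{q-1}$ and the sign of $x_q$. The $q$ folds map a row to $q$ distinct other rows.

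For a row $I$, call $(I,r)$ **active** if some arc joins $I$ and $\phi_rI$. By (F1), there are at most $4P/B$ active pairs.

Let $A_{I,r}$ be the number of blocks of $I$ that accept $r$. The blocks of a row have distinct orbits. So, given $g$, the variable $A_{I,r}$ is binomial with parameters $B$ and $p_{g,r}$, and

$$\mathbb E\,|A_{I,r}-Bp_{g,r}|\le\sqrt B/2.$$

Whichever pairs are active,

$$\sum_{(I,r)\text{ active}}A_{I,r}\ \le\ 4Pp_g+\sum_{\text{all }(I,r)}|A_{I,r}-Bp_{g,r}|.$$

By Eq. 4, the right side has expectation at most $4\eta P+Pq/(2\sqrt B)$. This is at most $5\eta P$, because $\sqrt B\ge2^{q/2}/\eta$ and $q\le2\cdot2^{q/2}$.

At most $M$ arcs go from any one block to another. So the number of arcs being counted is at most $M$ times the left side. $\square$

### C.4 Putting the Bounds Together

*Proof of Theorem 3.* Our choice of $K$ gives $\epsilon\log K\ge3$. Lemma 4 therefore proves part 2 and the upper bound in part 1.

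Suppose the formula is unsatisfiable. Lemmas 5 to 8 cover every way of entering a position. They show that, for any policy and interpretation, at most a fraction $12\eta$ of the positions in the corpus are entered by a cheap edge. Every other position costs more than $\log\Lambda$. Hence

$$c_2\ \ge\ (1-12\eta)\,N\,(\log K-11/\eta)\ \ge\ (1-\epsilon/2)^2N\log K\ \ge\ (1-\epsilon)N\log K.$$

This proves part 3.

Finally, take any formula and any L2R interpretation. Its arcs join adjacent positions, so at most $P\le\eta PM$ arcs of an episode join different blocks. By Lemmas 5 and 6, at most a fraction $6\eta$ of the positions are entered by a cheap edge. The same calculation gives $c_1\ge(1-\epsilon)N\log K$, which completes part 1. $\square$
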